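\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\bf A short proof of the Furma\'nczyk--Kubale theorem on optimal
scheduling on four uniform machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n$ unit-length jobs have a bipartite incompatibility graph with all degrees
between 1 and 4. Furma\'nczyk and Kubale showed that a shortest schedule on four
uniform machines can be found in time $O(n^{1.5})$ if the speeds satisfy
$s_1\geq 12s_2$ and $s_2=s_3=s_4$. Their proof rests on the equitable
$\Delta$-coloring theorem for bipartite graphs and needs a separate treatment of
$K_{3,3}$. We give a proof that uses neither. Starting from any maximum
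independent set, we repeat one vertex exchange, list the remaining jobs, and cut
the list into three nearly equal pieces. The resulting schedule is at most twice
as long as an optimal one if $s_1\geq 2s_2$ and $s_2=s_3=s_4$.
\end{abstract}

\section{Introduction}

Suppose a laboratory has to test a batch of samples on one modern analyzer and
three old ones. Some samples are acidic and the others are alkaline. Each of them
reacts with traces of a few samples of the other kind, and so it must not pass
through the same analyzer as those. It is natural to give the modern analyzer as
many samples as possible and to share the rest evenly. This note gives a short
reason why such a sharing can be arranged.

In scheduling terms, we have $n$ unit-length jobs and machines $M_1,\ldots,M_4$
of speeds $s_1\geq s_2\geq s_3\geq s_4>0$. The jobs are the vertices of an
\emph{incompatibility graph} $G=(V,E)$. As in \cite{fk}, $G$ is bipartite, has no
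isolated vertices, and has maximum degree $\Delta\leq 4$. A \emph{schedule} is a
partition of $V$ into independent sets $I_1,\ldots,I_4$, possibly empty, called
\emph{loads}. Machine $M_i$ finishes at time $C(M_i)=|I_i|/s_i$. The
\emph{length} of the schedule is $\max_i C(M_i)$, and $C^*_{\max}$ denotes the
least possible length.

The main theorem of Furma\'nczyk and Kubale \cite[Theorem 3.1]{fk} gives an
optimal schedule in time $O(n^{1.5})$ when $s_1\geq 12s_2$ and $s_2=s_3=s_4$.
They put a maximum independent set $I$ on $M_1$, and the difficulty is to split
$G-I$ into three independent sets of nearly equal sizes. For this they exchange
vertices to destroy components $K_{3,3}$, color each component by the equitable
$\Delta$-coloring theorem of Chen and Yen \cite{cy} (see also \cite{clw,lw}), and
merge the colorings. We know of no other proof of their theorem. The later papers
\cite{pk,pf} deal mainly with approximation for arbitrary speeds. The
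Hajnal--Szemer\'edi theorem, which now has a short proof \cite{db}, is not a
substitute for \cite{cy}: with three colors it requires degree at most 2, while
$G-I$ may have degree 3.

Our observation is that the exchange of \cite{fk} should be made whenever it is
possible, but in one direction only, so that the smaller side of $G-I$ shrinks.
At the end this side has degrees at most 2, and the coloring can be written down
at once. Thus we need no coloring theorem, no exceptional graph and no division
into components. Pushing a minimum vertex cover towards one side of a bipartite
graph is in the spirit of Dulmage and Mendelsohn \cite{dm}. Coloring with classes
inside the two sides and a mixed class for the leftover vertices is also a known
device; see Lih and Wu \cite{lw} and, for a general form,
\cite[Lemma 2.1]{mar}.

Section~\ref{col} contains the coloring lemma, and Section~\ref{alg} completes
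the proof of the theorem. The other two sections are not needed for it.
Section~\ref{arb} recalls a known 2-approximation algorithm, which covers the
case $s_3=s_4$ also studied in \cite{fk}. Section~\ref{fin} treats more than four
machines.

\section{Coloring lemma}\label{col}

We first fix the terminology. A \emph{$k$-coloring} is a partition of the vertex
set into $k$ independent sets, possibly empty. It is \emph{equitable} if their
sizes differ by at most 1. We write $N(R)$ for the set of neighbors of the
vertices in $R$.

We use one outside result, and only for the running time. In a bipartite graph
with $n$ vertices and $e$ edges a maximum matching can be found in time
$O((n+e)\sqrt n)$ \cite{hk}, and K\"onig's construction \cite{ko} turns it into a
maximum independent set in linear time. For our graph $G$ this takes time
$O(n^{1.5})$.

\begin{lemma}\label{cut}
Let $H$ be a bipartite graph with sides $X$ and $Y$, where $|X|\leq|Y|$ and each
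vertex of $X$ has degree at most $2$. Then $H$ has an equitable $3$-coloring,
which can be found in linear time.
\end{lemma}

\begin{proof}
Write $|X|+|Y|=a+b+c$ with integers $a\geq b\geq c\geq a-1$. Let $R=X$ if
$|X|<a$, and otherwise let $R$ consist of any $|X|-a$ vertices of $X$. List the
vertices of $H$ in the order
$$X\setminus R,\qquad R,\qquad Y\setminus N(R),\qquad N(R),$$
and cut the list into consecutive blocks of sizes $a$, $b$, $c$. We check that
the blocks are independent.
\begin{description}
\item[\textnormal{\emph{Case} 1:}] $|X|<a$.

The first block contains $R=X$, so the other two are subsets of $Y$. It avoids
$N(R)$, because $|N(R)|\leq 2(a-1)\leq b+c$.

\item[\textnormal{\emph{Case} 2:}] $|X|\geq a$.

The first block is $X\setminus R$. Since $|X|\leq|Y|$, we have
$$|N(R)|\leq 2|R|=2|X|-2a\leq (a+b+c)-2a\leq c.$$
In particular $|R|\leq b$. Hence the second block contains $R$ and avoids $N(R)$,
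and the third is a subset of $Y$.\qedhere
\end{description}
\end{proof}

\section{Algorithm for the case $s_2=s_3=s_4$}\label{alg}

It remains to find a maximum independent set whose removal leaves a graph as in
Lemma~\ref{cut}. This is done in the first three steps of \texttt{Algorithm 1}.

\begin{algorithm}[ht]
\caption{One fast machine and three equal slow machines}
\textbf{Input:} Bipartite graph $G$ with degrees between 1 and 4; speeds
$s_1\geq s_2=s_3=s_4$.\\
\textbf{Output:} A schedule.
\begin{enumerate}
\item Find a maximum independent set $I$ of $G$.
\item Find a bipartition $(A,B)$ of $G$, named so that
$|A\setminus I|\leq|B\setminus I|$.
\item While some $v\in A\setminus I$ has exactly one neighbor $u$ in $I$, replace
$u$ by $v$ in $I$.
\item Put $I$ on $M_1$. Color $G-I$ by Lemma~\ref{cut}, with $X=A\setminus I$ and
$Y=B\setminus I$, and put the three blocks on $M_2$, $M_3$, $M_4$.
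\end{enumerate}
\end{algorithm}

\begin{theorem}\label{main}
Let $G$ be bipartite with all degrees between $1$ and $4$. If $s_1\geq 12s_2$ and
$s_2=s_3=s_4$, then \emph{\texttt{Algorithm 1}} finds an optimal schedule in time
$O(n^{1.5})$.
\end{theorem}

\begin{proof}
An exchange in Step 3 keeps $I$ independent and of maximum size. It removes $v$
from $X=A\setminus I$ and adds $u$ to $Y=B\setminus I$. So there are at most $n$
exchanges, and the inequality $|X|\leq|Y|$ is preserved. When Step 3 ends, no
vertex of $X$ has exactly one neighbor in $I$, and each has at least one because
$I$ is maximum. Hence each vertex of $X$ has at least two neighbors in $I$, and
thus at most two in $Y$. Therefore Lemma~\ref{cut} applies in Step 4.

Let $t=n-|I|$. Every schedule has at least $t$ jobs outside $M_1$, so the
schedule we have built satisfies
\begin{equation}\label{slow}
C(M_i)\leq \lceil t/3\rceil/s_2\leq C^*_{\max}\qquad (i=2,3,4).
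\end{equation}
Every vertex of $I$ is adjacent to one of the other $t$ vertices, whose degrees
are at most 4. Thus $|I|\leq 4t$ and
$C(M_1)\leq 4t/(12s_2)=t/(3s_2)\leq C^*_{\max}$. The schedule is optimal.

Step 1 takes time $O(n^{1.5})$, and Steps 2 and 4 are linear. So is Step 3: we
test each vertex of $X$ once, and after an exchange only the at most three
neighbors of $u$ remaining in $X$ have to be tested again.
\end{proof}

\texttt{Algorithm 1} differs from the algorithm of \cite{fk} in how it chooses
the exchanges and the coloring. The second paragraph of the proof does not depend
on these choices. It shows that \emph{every} maximum independent set $I$,
together with \emph{any} equitable 3-coloring of $G-I$, gives an optimal
schedule. This includes the schedules described in \cite{fk}. We also recover
their Corollary 3.2.

\begin{corollary}
Let $G$ be as in Theorem~\ref{main}. If $s_1\geq 2s_2$ and $s_2=s_3=s_4$, then
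\emph{\texttt{Algorithm 1}} finds a schedule of length at most $2C^*_{\max}$.
\end{corollary}

\begin{proof}
The construction and the bounds (\ref{slow}) and $|I|\leq 4t$ do not depend on
$s_1$. The total speed is at most $5s_1/2$, so $C^*_{\max}\geq 2n/(5s_1)$. From
$|I|\leq 4t$ we get $|I|\leq 4n/5$, and hence $C(M_1)\leq 2C^*_{\max}$.
\end{proof}

The following example shows why the exchanges need a rule. Join two copies of
$K_{3,3}$ by an edge $\{u,v\}$ and attach a leaf to each of the other ten
vertices. This graph has a perfect matching, so the leaves together with $u$ form
a maximum independent set $I$. One copy of $K_{3,3}$ is a component of $G-I$.
Replacing $u$ by $v$ destroys it, but makes the other copy a component. Step 3
instead exchanges all five vertices of the smaller side of $G-I$ with their
leaves, after which $G-I$ has no edges.

\section{Algorithm for the case of arbitrary speeds}\label{arb}

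For $s_3=s_4$, Theorem 4.3 of \cite{fk} states a ratio of $32/15$. The algorithm
given for it in the arXiv version does not always attain this ratio. For three
disjoint stars $K_{1,4}$ and speeds $12,1,1,1$ it uses an equitable 4-coloring,
of length 4, while $C^*_{\max}=1$. However, Pikies and Kubale \cite{pk} obtained
ratio 2 for all speeds. For completeness we give a short proof of their result,
using their most unbalanced bipartition and the grouping of machines in
\cite[Algorithm 2]{pf}. We claim no novelty in this section.

\begin{algorithm}[ht]
\caption{Four machines of arbitrary speeds}
\textbf{Input:} Bipartite graph $G$ with degrees between 1 and 4; speeds
$s_1\geq s_2\geq s_3\geq s_4$.\\
\textbf{Output:} A schedule.
\begin{enumerate}
\item Let $B$ consist of a smaller side of each component of $G$, and let
$A=V\setminus B$.
\item For each $k=2,3,4$, schedule $B$ on $M_2,\ldots,M_k$ and $A$ on the other
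machines. Put each job in turn on a machine of its group where it finishes
earliest.
\item Return the shortest of the three schedules.
\end{enumerate}
\end{algorithm}

\begin{theorem}[cf.\ \cite{pk}]
Let $G$ be as in Theorem~\ref{main}. For all speeds,
\emph{\texttt{Algorithm 2}} finds a schedule of length at most $2C^*_{\max}$ in
time $O(n)$.
\end{theorem}

\begin{proof}
Each step is linear. Take an optimal schedule with loads of sizes
$n_1,\ldots,n_4$. By permuting the loads we may assume $n_1\geq\cdots\geq n_4$.
A component with $r$ jobs outside $M_1$ has at most $4r$ edges and hence at most
$4r+1$ vertices, so at most $2r$ of them are in $B$. Thus
$|B|\leq 2(n_2+n_3+n_4)$. Let $k\geq 2$ be least with
$|B|\leq 2(n_2+\cdots+n_k)$. Then $|B|\geq\sum_{1<i<k}n_i$, and so
$$|A|\leq n_1+n_k+\sum_{i>k}n_i\leq 2\Bigl(n_1+\sum_{i>k}n_i\Bigr).$$
Machine $M_i$ can process $2n_i$ jobs by time $2C^*_{\max}$, so for this $k$ both
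groups can finish by that time. Step 2 achieves this, since it uses the earliest
completion times available in each group.
\end{proof}

\section{Final remarks}\label{fin}

The last section of \cite{fk} extends the optimality theorem to $m$ machines
under the condition $s_1\geq m(m+1)s_2$. Our method gives this too, with a
smaller constant. Fix $m\geq 4$, let $G$ be bipartite with degrees between 1 and
$m$, and suppose that $s_1\geq m(m-1)s_2$ and $s_2=\cdots=s_m$. We show that an
optimal schedule can be found in time $O(n^{1.5})$.

After Steps 1--3 of \texttt{Algorithm 1} each vertex of $X$ has degree at most
$m-2$ in $G-I$. As $|X|\leq|Y|$, the average degree on $Y$ is also at most $m-2$.
So on either side the $j$ vertices of smallest degrees have at most $(m-2)j$
neighbors.

Write $t=|X|+|Y|$ as a sum of $m-1$ class sizes, each equal to
$q=\lfloor t/(m-1)\rfloor$ or $q+1$, and reserve one class of size $q$. Allot the
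other classes to $X$ as long as they fit, and allot the rest to $Y$. If their
total sizes are $L_X$ and $L_Y$, then $|X|=L_X+r$ and $|Y|=L_Y+q-r$ for some
$0\leq r\leq q$. Since $(m-2)q\leq L_X+L_Y$, we have
$$(m-2)r\leq L_Y\qquad\text{or}\qquad (m-2)(q-r)\leq L_X.$$
In the first case the $r$ vertices of $X$ of smallest degrees have at least $q-r$
common non-neighbors in $Y$. Together with $q-r$ of these they fill the reserved
class. The second case is symmetric. Cutting the rest of each side into its
allotted classes gives an equitable $(m-1)$-coloring of $G-I$ in linear time.

Finally, $|I|\leq mt$, so every machine finishes by time
$\lceil t/(m-1)\rceil/s_2$. As in (\ref{slow}), this is a lower bound on
$C^*_{\max}$.

\end{document}
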